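# The value of retaining the partition in empirical stochastic branch-and-bound

Claude

*Autonomous unpublished manuscript*

Empirical Stochastic Branch-and-Bound (ESB&B) stores its whole partition, whereas the nested partitions method merges most of it. This article proves that the stored partition can save a nearly exponential amount of simulation effort relative to every algorithm with limited storage. For $q$ binary variables and $q\le M\le 2^{q^{1/3}}$, we construct problems that ESB&B solves with effort polynomial in $M$, under any noise bounded by one, but on which every algorithm with $M$ bits of storage needs $2^{\Omega(q/\log M)}$ replications. The result assumes normal-probability allocation, polynomially large sample sizes and an exponentially small floor on the sampling weights. The advantage comes from combining one rule for where to partition with another for where to sample. With equal allocation on a deterministic problem, $N$ iterations of ESB&B can be reproduced at polynomial cost from $O(\log^2N)$ stored subregions, given replayable random numbers. A policy that ranks subregions by one finite-precision index can be imitated, under arbitrary noise, with storage independent of $N$ and effort linear in $N$.

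**Keywords:** Stochastic branch-and-bound, optimization via simulation, memory lower bounds

## 1. Introduction

Partitioning methods for Discrete decision variable Optimization via Simulation (DOvS) divide the feasible region into subregions and direct effort toward those that look promising. They differ in how much they remember. The Nested Partitions (NP) method of Shi and Ólafsson (2000) refines one most promising region and merges the rest. The stochastic branch-and-bound method of Norkin *et al.* (1998) keeps its entire partition. So does its sampling-based descendant, the ESB&B algorithm of Xu and Nelson (2013).

Xu and Nelson argued that the partition is worth its overhead. Their evidence was an exact comparison with NP on trees with four and five levels, together with experiments. Such a comparison cannot separate the benefit of storage from the weakness of a particular backtracking rule. The underlying question is whether *any* algorithm with little storage can do what ESB&B does.

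For classical best-first branch-and-bound, little storage is enough. Korf (1985) replaced the list of open nodes by repeated depth-first searches. Karp *et al.* (1986) obtained general guarantees for fixed node values; see also Pietracaprina *et al.* (2013). Borst *et al.* (2022) find the $N$th best node in expected time $O(N\log^3N)$ while storing $O(\log N)$ values.

We prove that ESB&B has no such implementation in general, and we identify the cause. ESB&B partitions where it has seen the best solution, but it samples where it estimates the greatest chance of improvement.

* **The two rules together can make storage indispensable.** Theorem 1 gives problems on which ESB&B needs polynomial effort and every algorithm with $M$ bits needs $2^{\Omega(q/\log M)}$. If each variable takes $M$ values and is partitioned in one step, the lower bound is a constant power of the number of feasible solutions. The problems are specially constructed. ESB&B uses normal-probability allocation, polynomially large sample sizes and an exponentially small sampling floor, and the noise is bounded.
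* **The first rule alone does not, on deterministic problems.** With equal allocation, Theorem 2 reproduces the best solutions found by ESB&B from a short list of subregions at polynomial cost.
* **A single ranking does not, whatever the noise.** Theorem 3 imitates any best-first policy with a finite-precision index in small storage. The results for fixed node values do not cover this case unless the simulation can be replayed.

Trade-offs between storage and queries are known in convex optimization (Marsden *et al.*, 2022), including exponential ones for high-accuracy feasibility with a separation oracle (Yu and Blanchard, 2026). Population-size separations are known for particular evolutionary algorithms (Witt, 2008). We know of no earlier superpolynomial separation between a published DOvS algorithm and all algorithms with limited storage.

Several ideas in the proof of Theorem 1 are borrowed. Hard computations built from random tables come from cryptography (Dwork *et al.*, 2005; Dziembowski *et al.*, 2011), as does our arrangement of them in stacked expanders (Ren and Devadas, 2016). The division of a run into intervals follows Borodin and Cook (1982) and Edmonds *et al.* (1999). Making an algorithm compute through its input is in the spirit of Disser and Skutella (2019). The new step is to show that ESB&B carries out such a computation unaided: its best observed value acts as an address into its stored partition.

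Section 2 specifies the algorithms and states the main theorem, and Section 3 proves it. Section 4 gives the two settings in which the partition can be discarded. Section 5 lists what remains open.

## 2. ESB&B and limited storage

We consider the problem

$$\max_{\mathbf x\in X}\mu(\mathbf x),\qquad X=\{0,1,\ldots,\omega-1\}^q,\qquad \omega\ge2 .$$

Replications are independent, and one at $\mathbf x$ is distributed as $Y(\mathbf x)$, with mean $\mu(\mathbf x)$. The problem is *deterministic* if $Y=\mu$. *Effort* means the number of replications.

A *subregion* is the set of solutions with a given prefix, and we identify it with that prefix. Partitioning a subregion fixes the next variable and produces $\omega$ children. A *draw* from a subregion is a uniformly random solution in it.

### 2.1. *ESB&B*

The following is the algorithm of Xu and Nelson (2013) with their probability-based sample allocation.

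**Algorithm ESB&B**

*Step 0.* Let the partition be $\{X\}$ and the record set be $X$.

*Step 1.* Unless the record set is a singleton, replace it by its children.

*Step 2.* Make $\vartheta_R$ draws from each new subregion, or from the record set if it is a singleton. Then make $\vartheta_O$ *background draws* from the other subregions, if there are any. Each background draw selects subregion $C$ with probability proportional to $\max\{\epsilon,p(C)\}$. Give each drawn solution $\Delta n_F$ replications if it is new and $\Delta n_A$ otherwise.

*Step 3.* Let $\eta^*$ be the largest cumulative sample mean. The first sampled solution that attains it is the current best, and its subregion is the record set. Update $p(C)$ for the other subregions and return to Step 1.

We use the *normal probability*, the choice of $p$ that performed best in their study. Suppose that $m$ distinct solutions have been sampled in $C$, and that solution $\mathbf x$ has $n(\mathbf x)$ replications with mean $\bar Y(\mathbf x)$. Let $\bar Y$ and $S_Y$ be the sample mean and standard deviation of these $m$ means. Let $S_p^2$ be the pooled variance of the replications, with $\nu=\sum(n(\mathbf x)-1)$ degrees of freedom, and put $1/n^*=m^{-2}\sum1/n(\mathbf x)$. Then

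$$p(C)=\Pr\{t_{m-1}>z\}+\Pr\{t_\nu>z\},\qquad z=\frac{\eta^*-\bar Y}{S_Y\sqrt{1+1/m}+S_p/\sqrt{n^*}} .\tag{1}$$

If every solution in $C$ has been sampled, then instead

$$p(C)=\max_{\mathbf x\in C}\Pr\left\{t_{n(\mathbf x)-1}>\frac{\eta^*-\bar Y(\mathbf x)}{S_p/\sqrt{n(\mathbf x)}}\right\}.\tag{2}$$

A positive number divided by zero is $+\infty$. In any other undefined case $p(C)$ may take any value in $[0,1]$. Since $p(C)\le1$, the floor $\epsilon=1$ gives equal allocation.

### 2.2. *Algorithms with limited storage*

An *$M$-bit algorithm* carries at most $M$ bits from one replication to the next. It also has free access to the number of replications made so far and to a read-only random tape that is independent of the problem. Its next solution is an arbitrary function of this information. Its new storage contents may also depend on the output just observed. We do not limit its computing time, and it need not respect any partition.

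**Theorem 1.** *There are positive constants $c$, $c'$ and $q_0$ with the following property. Let $q\ge q_0$, $q\le M\le2^{q^{1/3}}$ and $2\le\omega\le M$. Then there are an integer $\vartheta\le M^{c'}$ and a finite family $\mathcal F$ of objective functions on $X$, each with a positive maximum, such that:*

*(a) Suppose that $\mu\in\mathcal F$ and $|Y(\mathbf x)-\mu(\mathbf x)|\le1$ for all $\mathbf x$. Run ESB&B with the normal probability, $\vartheta_R=\vartheta_O=\Delta n_F=\Delta n_A=\vartheta$ and $0<\epsilon\le e^{-\vartheta}$. With probability at least $1-1/M$, the optimal solution becomes its current best within $M^{c'}$ replications.*

*(b) Consider any $M$-bit algorithm with effort at most*

$$|X|^{\,c\log\omega/\log M}.$$

*For some $\mu\in\mathcal F$, even without noise, the probability that it returns a solution with more than half the optimal value is at most $1/M$.*

For $\omega=2$ the effort in (b) is $2^{cq/\log_2M}$, and for $\omega=M$ it is $|X|^c$. Part (b) covers every version of NP that fits in $M$ bits, whatever its partitioning and backtracking rules. It also covers every attempt to implement ESB&B itself in $M$ bits.

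## 3. Programming ESB&B through its response surface

We first define a simple kind of program and show that ESB&B runs it. We then write a program whose result cannot be found quickly with limited storage. Constants in $O(\cdot)$ are absolute.

### 3.1. *Programs and their response surfaces*

A *program with $P$ slots* is a rooted tree in which each node $v$ has at most $\omega$ children, a *slot* $\sigma(v)\in\{1,\ldots,P\}$ and a *pointer* $\pi(v)$. One node, the *prize*, has pointer $2P$. All other pointers lie in $\{1,\ldots,P\}$.

A run starts with $\tau=1$ and only the root open. While $\tau\le P$, it closes the open node $v$ with $\sigma(v)=\tau$, opens the children of $v$, and sets $\tau=\pi(v)$. The program is *valid* if at every step this node exists, is unique, and has $\pi(v)>\tau$. A valid run closes at most $P$ nodes and ends with the prize.

Let $k$ be the least integer with $\omega^k\ge P^{25}$, and put $\rho=\omega^{-k}$. For a program of depth $d$ we assume that

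$$\max\{q,\omega\}\le P\le2^{q/200},\qquad 1+(d+1)(k+2)\le q/2 .\tag{3}$$

In particular, $P^{-26}\le\rho\le P^{-25}$.

Write $\star$ for the symbol $\omega-1$. A *ramp of height $\tau$* on a subregion $G$ gives the value $\tau$ to its *peak* $G\star\cdots\star$. It gives every other $\mathbf x\in G$ the value $\tau-(q+1-j)/(2q)$, where $j$ is the first position after the prefix $G$ with $x_j\ne\star$. All of these values lie in $[\tau-1/2,\tau]$.

We now define $\mu$. Each node $v$ is assigned a subregion $C_v$, called its *cell*. The cell of the root is the prefix $0$. The prefix $\star$ carries a ramp of height 1, and $\mu=0$ on any other child of $X$. Each cell has three parts.

* The *trigger* $G_v=C_v\star^{k+2}$ carries a ramp of height $\pi(v)$.
* The $2(\omega-1)$ subregions $C_v\star^ja$, with $j\in\{k,k+1\}$ and $a\ne\star$, serve in order as the cells of the children of $v$. On those left over, $\mu=0$.
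* The subregions $C_v\star^ja$, with $0\le j<k$ and $a\ne\star$, are the *bulk pieces* of $v$. On them, with $\sigma=\sigma(v)$,

$$\mu(\mathbf x)=\alpha_\sigma+\beta_\sigma\, g(x_q),\qquad \alpha_\sigma=-\frac{\sigma^2+2}{3P-2\sigma},\qquad \beta_\sigma=\frac1{3P-2\sigma}.$$

Here $g$ is the increasing affine function with mean zero and variance one on $\{0,\ldots,\omega-1\}$, so $|g|<2$.

Bulk values are negative, and $|\mu|\le2P$ everywhere. The peak of the prize is the unique optimum, and $\mu\le P$ outside the trigger of the prize. The bulk pieces of $v$ fill a fraction $1-\rho$ of $C_v$. Hence triggers fill at most a fraction $\rho$ of $C_v$. Its own trigger fills $\rho/\omega^2$, and all other triggers together fill at most $\rho^2$.

The constants $\alpha_\sigma$ and $\beta_\sigma$ are chosen to give the identity

$$\frac{\tau-\alpha_\sigma}{\beta_\sigma}=(\tau-\sigma)^2+z_\tau,\qquad z_\tau=\tau(3P-\tau)+2 .\tag{4}$$

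For $1\le\sigma,\tau\le P$, this quantity lies in $[2P,4P^2]$. When the best observed value is $\tau$, a cell in slot $\tau$ is therefore the one most favored by Equation (1).

### 3.2. *ESB&B runs the program*

**Lemma 1.** *Let $\mu$ be the surface of a valid program satisfying (3), with $P$ sufficiently large, and suppose that $|Y-\mu|\le1$. Run ESB&B as in Theorem 1(a), with $\vartheta=P^{20}$. With probability $1-O(P^{-2})$, the optimum becomes its current best within $3P^{50}$ replications.*

**Proof.** *Accuracy.* With probability $1-O(P^{-2})$, the following statements hold throughout the first $3P^{30}$ draws.

* (A1) Every cumulative sample mean is within $P^{-6}$ of its true value.
* (A2) For every subregion $C$ in the partition, other than $X$, the averages of $\mu$ and $\mu^2$ over the draws that have landed in $C$ are within $P^{-6}$ of their averages over $C$.
* (A3) Every new subregion $C$ receives at least $\min\{|C|,P^9\}$ distinct solutions.
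* (A4) No draw from a subregion with prefix length at most $q/2$ repeats an earlier solution.

For (A1), apply the inequality of Hoeffding (1963) and sum over all solutions and all sample sizes of at least $\vartheta$. There are at most $e^{P^2}$ solutions, and sample size $n$ fails with probability at most $2\exp(-n/(2P^{12}))$.

For (A2), the draws that land in $C$ before $C$ is partitioned come from $C$ or its ancestors. They therefore form an initial segment of an independent uniform sequence in $C$. At sample size $m\ge\vartheta$, each average fails with probability at most $2\exp(-m/(8P^{16}))$. Sum over $m$ and over the at most $2e^{P^2}$ subregions.

For (A3), until the stated number is reached, each draw is new with probability at least $P^{-9}$. Divide the $\vartheta$ draws into $P^9$ batches. Each batch fails to add a solution with probability at most $e^{-P^2}$.

Finally, (A4) fails with probability at most $9P^{60}2^{-q/2}\le9P^{-40}$.

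All estimates below concern the run up to the first failure of one of these statements, or up to one of the two further failures described below.

*Resting states.* Say that ESB&B *rests at $\tau$* if the following conditions hold, where open and closed refer to the run of the program at the same value of $\tau$.

1. The record set is a singleton peak of value $\tau$.
2. The other subregions are the cells of the open nodes, the bulk pieces of the closed nodes, and *flat* subregions on which $\mu$ is constant and at most $\tau-1/(2q)$.
3. No trigger of a node that is not closed has been sampled.

Suppose that ESB&B rests at $\tau\le P$, and let $v$ be the open node in slot $\tau$. Every other cell in the partition has a different slot. So does every bulk piece, because closed nodes have slots below $\tau$.

*Allocation.* By (A1), $\eta^*=\tau+O(P^{-6})$. The noise bound gives $S_p^2\le2$.

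Consider a cell or bulk piece with slot $\sigma$. By (3) it has at least $2^{q/2}$ solutions, so Equation (1) applies, and by (A4) its draws are distinct. The first two moments of $\mu$ on it are within $O(P^2\rho)$ of $\alpha_\sigma$ and $\alpha_\sigma^2+\beta_\sigma^2$. By (A2), the sampled values of $\mu$ have mean $\alpha_\sigma+O(P^{-6})$ and variance $\beta_\sigma^2+O(P^{-5})$. Since $\beta_\sigma\ge1/(3P)$, (A1) now gives

$$\bar Y=\alpha_\sigma+O(P^{-6}),\qquad S_Y\sqrt{1+1/m}+S_p/\sqrt{n^*}=\beta_\sigma\big(1+O(P^{-3})\big).$$

By Equation (4), the computed $z$ is within $1/4$ of $(\tau-\sigma)^2+z_\tau$.

For a flat subregion, the numerators in Equations (1) and (2) are at least $1/(3P)$ and the denominators are $O(P^{-6})$. Their ratios exceed $5P^2$.

Thus $C_v$ has $z\le z_\tau+1/4$, while every tail probability for any other subregion is evaluated at or above $z_\tau+3/4$.

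By (A3), all degrees of freedom in use are at least $P^9-1$. Let $\bar\Phi$ be the standard normal tail. We use the standard fact, obtained by expanding the $t$ density, that $\Pr\{t_\nu>z\}/\bar\Phi(z)\to1$ uniformly over $z\geq 0$ as $\nu\to\infty$ and $z^4/\nu\to0$. This applies for $z\le5P^2$. Moreover,

$$\bar\Phi(z_\tau+3/4)\le e^{-z_\tau/2}\,\bar\Phi(z_\tau+1/4)\le e^{-P}\,\bar\Phi(z_\tau+1/4),$$

and $\epsilon\le e^{-P^{20}}$ is smaller still. Every other subregion therefore has $O(e^{-P})$ times the weight of $C_v$. We will see that the partition has at most $2P^3$ subregions. Hence a background draw selects $C_v$ with probability $1-O(P^3e^{-P})$.

*Waiting.* Call a draw *stray* if it lands in the trigger of a node that is neither closed nor equal to $v$. Without stray draws, ESB&B rests at $\tau$ until a draw lands in $G_v$.

Each background draw lands in $G_v$ with probability at least $\rho/(2\omega^2)\ge P^{-28}/2$. The wait therefore lasts at most $P^9$ iterations, or $P^{29}$ background draws, except with probability $e^{-P/2}$. Each of these draws is stray with probability at most $\rho^2+O(P^3e^{-P})$. Over all waits, the probability of a longer wait or a stray draw is $O(P^{-20})$.

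*Descent.* A solution in $G_v$ has value at least $\pi(v)-1/2\ge\tau+1/2$. Once one has been drawn, the record set becomes $C_v$. Without stray draws the current best stays in $G_v$, so the next $k+2$ partitions lead from $C_v$ to $G_v$.

Inside $G_v$, the child ending in $\star$ is sampled at each iteration. Each of its solutions exceeds every solution of $G_v$ outside it by at least $1/(2q)$. By (A1), the record set follows these children down to the peak.

The descent leaves behind the bulk pieces of $v$, the cells of its children, and flat subregions. The previous peak is now flat as well. Thus ESB&B rests at $\pi(v)$. The same argument shows that it first descends the ramp on the prefix $\star$ and rests at 1; during that descent, every draw in a trigger counts as stray.

Every subregion sampled during a descent either is disjoint from the stray triggers or meets them only in whole cells that it contains. A draw from it is therefore stray with probability at most $\rho$. There are at most $P+1$ descents, each with at most $q$ iterations of at most $(\omega+1)\vartheta$ draws. This gives at most $2P^{23}$ draws, so a stray draw occurs during a descent with probability at most $2P^{-2}$.

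By induction, ESB&B follows the run of the program to the peak of the prize. It creates at most $1+(P+1)q\omega\le2P^3$ subregions and makes at most $3P^{30}$ draws, each costing at most $\vartheta$ replications. ∎

### 3.3. *A program that needs storage*

Take $q$, $M$ and $\omega$ as in Theorem 1, and put

$$\gamma=\frac{\log M}{\log\omega},\qquad \kappa=\Big\lfloor\frac q{20000\,\gamma}\Big\rfloor,\qquad L=\Big\lfloor\frac\kappa2\log_2\omega\Big\rfloor,\qquad K=4M^2,\qquad W=(2K)^2 .$$

Since $1\le\gamma\le q^{1/3}$, $\kappa$ is large when $q$ is large.

Fix permutations $f_1,\ldots,f_{11}$ of $\{1,\ldots,W\}$ such that

$$\big|f_1(I)\cup\cdots\cup f_{11}(I)\big|>2K\quad\text{whenever }|I|=K/2 .\tag{5}$$

Independent uniform permutations have this property with positive probability. Indeed, there are at most $W^{5K/2}$ pairs $(I,J)$ with $|I|=K/2$ and $|J|=2K$. All eleven permutations map $I$ into $J$ with probability at most $(2K/W)^{11K/2}=W^{-11K/4}$.

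*The computation.* There are *gates* $(r,i)$ in layers $r=0,\ldots,L$, with $1\le i\le W$. A *word* is a string of $\kappa$ symbols from $\{0,\ldots,\omega-1\}$. Each gate has an independent, uniformly random table $h_{r,i}$ that maps 11-tuples of words to 11-tuples of words.

The *true input* $y_{0,i}$ is all zeros. The *true output* of gate $(r,i)$ is $h_{r,i}(y_{r,i})$. For $r\ge1$, word $e$ of $y_{r,i}$ is word $e$ of the true output of gate $(r-1,f_e(i))$. We call that gate a *sender* of $(r,i)$.

*The program.* Begin with a balanced binary tree that has one leaf for each gate. Make a schedule of *events* as follows.

1. Each node of this binary tree has one event, with parents before children.
2. Go through the layers $r=1,\ldots,L$, their gates, and the $11\kappa$ input symbols of each gate, in order. For each symbol, schedule a *send* event of its sender and then a *receive* event of the gate.
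3. Each gate in layer $L$ has one final *test* event.

If there are $E$ events, let $P=(E+1)\omega$. Write $[t,a]$ for slot number $(t-1)\omega+a+1$.

A node of the binary tree with event $t$ has slot $[t,0]$. Below the leaf of each gate, attach a complete $\omega$-ary tree with one level for each event of that gate, in schedule order. At the level of event $t$, a node that is child number $a\in\{0,\ldots,\omega-1\}$ of its parent has slot $[t,a]$.

All receive events of a gate precede its send or test events. Consequently, a node at a send or test level determines a *candidate input* $y$, spelled by the child numbers on its path at the receive levels. In layer 0 the candidate input is all zeros. A node of gate $(r,i)$ at a send event $t$ has pointer $[t+1,a]$, where $a$ is the symbol of $h_{r,i}(y)$ that is to be sent. Every other node at event $t$ has pointer $[t+1,0]$.

The run closes one node per event. When a gate's event is due, the open nodes at that event are the $\omega$ children of the gate's most recently closed node, and exactly one has the required slot. By induction over the schedule, every gate receives its true input.

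Let $\mu^\circ$ be the surface defined by these slots and pointers, with no prize. Choose $i^*$ uniformly from $\{1,\ldots,W\}$. Make the node that the run closes at the test of gate $(L,i^*)$ the prize, by changing its pointer to $2P$. The program is now valid. Let $\mu$ be its surface, and let $\mathcal F$ consist of all surfaces that can arise in this way.

Say that $\mathbf x$ *queries* gate $(r,i)$ at $y$ if the deepest cell containing $\mathbf x$ belongs to a send or test node of that gate with candidate input $y$. It *hits* the gate if $y=y_{r,i}$. The locations of the cells do not depend on the tables. Hence $\mu^\circ(\mathbf x)$ is determined by $\mathbf x$ and the one table entry, if any, that it queries.

**Lemma 2.** *Let $q$ be sufficiently large, $N=2^L$ and $1\le r\le L$. Consider a deterministic strategy, with unlimited storage, that evaluates $\mu^\circ$ at most $N$ times. With probability at least $1-2^{-K}$, every initial segment of its run that hits at least $K$ gates in layer $r$ also hits at least $2K$ gates in layer $r-1$.*

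**Proof.** Condition on the tables in layers below $r-1$, which determine the true inputs of layer $r-1$. Condition also on every remaining table entry except the true outputs of layer $r-1$. The $11W$ words in those outputs are still independent and uniform. An evaluation depends on such a word only if it hits the gate that produces it.

Suppose that an initial segment hits at least $K$ gates in layer $r$ but fewer than $2K$ in layer $r-1$. By (5), fewer than $K/2$ gates in layer $r$ have all of their senders hit. Hence at least $K/2$ of the gates hit in layer $r$ have a sender that is not hit in this segment.

There are therefore times $t_1<\cdots<t_{K/2}$ and word numbers $e_1,\ldots,e_{K/2}$ with the following properties:

* The evaluations at these times query distinct gates in layer $r$.
* At time $t_j$, the sender of word $e_j$ has not been hit.
* Word $e_j$ of the candidate input at time $t_j$ is correct.

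Fix the times and word numbers. Before time $t_j$, reveal the true outputs of all gates already hit in layer $r-1$ and the words tested at $t_1,\ldots,t_{j-1}$. This information determines the next query. If the first two properties hold, the word tested at $t_j$ is unrevealed, so it is correct with probability $\omega^{-\kappa}$.

A union bound over the times and word numbers gives a failure probability of at most $(11N\omega^{-\kappa})^{K/2}$. Since $N\le\omega^{\kappa/2}$, this is at most $2^{-K}$. ∎

**Proof of Theorem 1.** We have $W=64M^4$, $L\le M^2$ and $\kappa\le M$. Thus $M\le P\le M^9$ for large $q$, and $k+2\le228\gamma$. The program has depth $d\le22\kappa+O(\log M)$. Consequently,

$$1+(d+1)(k+2)\le0.26\,q+O(\log^2M)\le q/2 .$$

Condition (3) holds, and Lemma 1 proves (a).

For (b), take $c=10^{-5}$. For large $q$ we have $|X|^{c/\gamma}+1\le N=2^L$. Count the returned solution as one further evaluation, and pad the run to length $N$.

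Fix the random tape and run the algorithm on $\mu^\circ$. Its behavior from any given time and storage contents is a deterministic strategy. Apply Lemma 2 to all $N$ starting times, all $2^M$ storage contents and all $L$ layers. Except with probability

$$NL\,2^{M-K}\le2^{-M^2},$$

every interval of the run that hits $K$ gates in a layer $r\ge1$ hits $2K$ gates in layer $r-1$.

On this event, an interval that hits $K$ gates in layer $r$ has length at least $2^rK$. For $r=0$ this holds because each evaluation hits at most one gate. For $r\ge1$, cut the interval just after it hits its $K$th distinct gate in layer $r-1$. Both parts hit at least $K$ gates in that layer, and induction applies. Since $2^LK>N$, the entire run hits fewer than $K$ gates in layer $L$.

The functions $\mu$ and $\mu^\circ$ differ only on the trigger of the prize. The two runs therefore agree up to the first choice of a solution in that trigger, and any such solution hits gate $(L,i^*)$. The run on $\mu^\circ$ is independent of $i^*$. Hence the algorithm reaches that trigger with probability at most

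$$K/W+2^{-M^2}\le1/M .$$

Outside the trigger, $\mu\le P$, which is half the optimal value. Averaging over the tape and then selecting a member of $\mathcal F$ proves (b). ∎

## 4. When the partition can be discarded

The construction uses both rules of ESB&B. The allocation rule selects a stored cell, and the record-set rule exposes its children and changes the next selection. We now consider algorithms that have only one ranking of their subregions.

### 4.1. *Equal allocation*

On a deterministic problem, a floor that is not small limits how much of the partition ESB&B can ever return to. Call a subregion *eligible* at an iteration if it is in the partition at the start of that iteration and is not the record set.

**Lemma 3.** *Run ESB&B on a deterministic problem with $0<\epsilon\le1$ and $\vartheta_R,\vartheta_O\ge1$. Fix $t\le N$ and $\delta\in(0,1/2)$. With probability at least $1-\delta$, only $O(\epsilon^{-1}\log(N\omega\vartheta_O/\delta))$ of the subregions eligible at iteration $t$ become the record set by iteration $N$.*

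**Proof.** Call these subregions *old* until they become the record set. Let $y$ be the best value drawn so far, and put

$$\Lambda=\sum_{C\text{ old}}\frac{|\{\mathbf x\in C:\mu(\mathbf x)>y\}|}{|C|}.$$

This quantity is at most $N\omega$ and never increases. An old subregion becomes the record set only after a *strike*, meaning a draw from it with value above $y$.

Add the distributions of $\mu$ on the old subregions, and restrict the sum to $(y,\infty)$. This measure has mass $\Lambda$. All sampling weights lie in $[\epsilon,1]$, so a strike is at or above a median of the measure with conditional probability at least $\epsilon/2$. In that case $\Lambda$ falls to at most half its value.

After $\lceil\log_2(2N^2\omega\vartheta_O/\delta)\rceil$ such reductions, $\Lambda\le\delta/(2N\vartheta_O)$. The probability of any further strike is then at most $\delta/2$. By a Chernoff bound, these reductions occur within the stated number of strikes except with probability $\delta/2$. ∎

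The lemma does not say which subregions will be needed. With equal allocation, we can find a short list containing them by reading ahead on the random tape. Keeping a few candidates at each time scale resembles sliding-window sampling (Babcock *et al.*, 2002).

**Theorem 2.** *Consider ESB&B on a deterministic problem, with $\epsilon=1$ and $\vartheta_R,\vartheta_O\ge1$. Let $\delta\in(0,1/2)$ and $\ell=\log(N\omega\vartheta_O/\delta)$. There is an algorithm with a replayable random tape that stores $O(\omega+\ell^2)$ subregions, objective values and counters, and has effort polynomial in $N$, $\omega$, $\vartheta_R$, $\vartheta_O$ and $\ell$. It can be coupled with ESB&B so that, with probability at least $1-\delta$, they have the same current best after each of the first $N$ iterations.*

**Proof.** Number the subregions consecutively. When one is partitioned, its first child inherits its number and the others receive the next unused numbers. No number exceeds $N\omega$.

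Let the tape contain independent *proposals* $(i,\mathbf x)$, uniform on $\{1,\ldots,N\omega\}\times X$. To make a background draw, read proposals until $i$ is the number of an eligible subregion $C$. Then overwrite the beginning of $\mathbf x$ with the prefix $C$. This implements equal allocation. Eligibility of a number can be tested from the size of the partition and the number of the record set.

Let $I$ be the least power of two that is at least $8N\omega(N\vartheta_O+\ln(4/\delta))$. By a Chernoff bound, at most $I$ proposals are read, except with probability $\delta/4$.

By Lemma 3 and a union bound, there is a $J=O(\ell)$ with the following property, except with probability $\delta/4$. For every iteration, at most $J$ of its eligible subregions later become the record set by iteration $N$.

At the start of an iteration, let *window $j$* consist of the next $2^j$ unread proposals, for $0\le j\le\log_2I$. The *score* of an eligible subregion in a window is the best value among the proposals bearing its number, or $-\infty$ if there are none. Rank by score and break ties by number. Let $J'=O(\ell)$ be an integer that is at least $4J$ and at least $8\ln(4N\log_2(I)/\delta)$.

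**Algorithm Look-Ahead**

*Step 0.* Initialize as in ESB&B, with an empty list of subregions.

*Step 1.* Rank the listed subregions in every window. Delete those that are not among the best $J'$ in any window.

*Step 2.* Perform an iteration of ESB&B, but do not evaluate background draws from unlisted subregions. Of the solutions evaluated in this step, keep only the current best.

*Step 3.* Add the new subregions to the list and remove the new record set from it. Return to Step 1.

The list has at most $J'(1+\log_2I)+\omega$ members. Step 1 needs at most $I$ evaluations, since the windows are nested. This gives the storage and effort bounds.

Now consider ESB&B itself. Fix an iteration and a window $j\ge1$ in which at least $J'$ eligible subregions have finite scores. Given the past and the multiset of proposals in the window, their order is uniformly random. Select one best proposal from each of the $J'$ best eligible subregions. The number of these in the first half of the window is hypergeometric with mean $J'/2$. By Hoeffding's inequality, it exceeds $J'/4\ge J$ except with probability $e^{-J'/8}$. This holds for all iterations and windows except with probability $\delta/4$.

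Assume that none of the three exceptional events occurs. Suppose that a background draw from $C$ beats every earlier draw. Then $C$ is not a singleton, because singletons are sampled on creation. Since $C$ has not been partitioned, it has been eligible at every iteration after its creation.

Fix any such iteration up to that of the draw, and let $j$ be the smallest window containing the improving proposal. If $j=0$, then $C$ ranks first. Otherwise, the proposal lies in the second half of the window. Suppose that $C$ is not among the best $J'$ eligible subregions. Then more than $J$ eligible subregions have a proposal in the first half that is at least as good. One of them never becomes the record set, so its proposal is actually drawn. This contradicts the assumed improvement.

Thus $C$ is among the best $J'$ eligible subregions, and hence among the best $J'$ of any list containing it. It is never deleted before the improving draw. By induction, Look-Ahead evaluates every improving draw of ESB&B and has the same current best and record set. ∎

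### 4.2. *Index policies*

An *index policy* attaches a *state* to each subregion in its partition. The state consists of the prefix and any statistics, and it determines an *index* in $\{0,\ldots,2^b-1\}$. Starting from $X$, the policy repeatedly *processes* the subregion with the largest index, breaking ties in favor of the lexicographically first.

Processing runs some replications and then does one of three things:

* It updates the state.
* It partitions the subregion and assigns states to its children.
* It stops the policy and returns a solution.

Given the state and the problem, the outcome is independent of the past. Indices may rise or fall. An example is a policy that always works on the subregion with the largest rounded upper confidence bound $\bar Y+\lambda S_Y$.

The difficulty in discarding a subregion here is that simulating it again gives a different result. We avoid having to reproduce any result by using independent trial searches to select a cutoff, and then using that cutoff in the actual search.

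**Theorem 3.** *Consider any index policy, any $N\ge1$ and any $\delta\in(0,1/2)$. For some $\ell=O(\log(\omega qb/\delta))$, there is an algorithm that stores $O(\omega q\ell)$ states, indices and counters, and performs*

$$O\big(q(b+\ell)\ell\,N/\delta\big)$$

*processing operations in expectation. For every problem and every $G\subseteq X$, it returns a solution in $G$ with probability at least*

$$\Pr\{\text{the policy stops within }N\text{ operations and returns a solution in }G\}-2\delta .$$

*It does not replay replications or random numbers.*

**Proof.** Modify the policy so that each operation independently becomes a stop, with an arbitrary output, with probability $\delta/N$. This affects the first $N$ operations with probability at most $\delta$.

Let $\mathcal T$ be the tree of states obtained by processing every state that arises. An update has one child, a partition has $\omega$ children, and a stop is a leaf. The tree is finite almost surely. Order its nodes by continuing the policy after each stop until all have been processed. The modified policy returns the output of the first stop in this order, so it suffices to find that stop with probability at least $1-\delta$.

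*Comparing nodes.* Suppose that $u$ and $u'$ lie in different branches below their last common ancestor, with $u$ in the lexicographically earlier branch. Let $a$ and $a'$ be the minimum indices on the paths to $u$ and $u'$, excluding that ancestor. Then

$$u\text{ precedes }u'\quad\Longleftrightarrow\quad a\ge a' .\tag{6}$$

To see this, suppose that $a\ge a'$. After the ancestor is processed, and until $u$ is processed, a node on the path to $u$ is waiting with index at least $a'$. It takes precedence over the node attaining $a'$ on the other path. The case $a<a'$ is symmetric.

*Classes.* We maintain a *pool* of unprocessed nodes of $\mathcal T$ and an *incumbent* stop. A node in the subtree of pool node $w$ has *class* $(w,\tau)$ if $\tau$ is the minimum index on the path from $w$ to that node, including both ends.

To order the classes, take the paths from the root to the pool nodes. Replace each pool node $w$ by a chain of artificial nodes $(w,2^b-1),\ldots,(w,0)$, where $(w,\tau)$ has index $\tau$. Use the best-first order of this finite tree.

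If one class precedes another, every node in the first precedes every node in the second. For different pool nodes, this follows from (6). For the same pool node, the argument for (6) shows that a larger path minimum comes first.

All these comparisons need only the minimum index on each unbranched part of the paths to the stored nodes. We keep those minima, which take a constant number of entries per stored node.

A *$j$-scan* searches depth-first below each pool node in turn, processing only nodes in the first $j$ classes. The search below a pool node ends when it is exhausted or finds a stop. We call the latter outcome a *success*.

Given the pool, successes below different nodes are independent. Let $\Lambda(j)$ be their expected number. Then $\Lambda(0)=0$, and $0\le\Lambda(j)-\Lambda(j-1)\le1$, since adding a class affects only one pool node. When all classes are included, every search succeeds.

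**Algorithm Scan**

*Step 0.* Put the root in the pool.

*Step 1.* If the pool has fewer than $2\ell$ nodes, let $j$ be the total number of classes. Otherwise, use trial scans that start from copies of the pool states and have fresh randomness. Call a cutoff *high* if its trial reaches $2\ell$ successes, at which point the trial ends, and *low* otherwise. Zero is low and the total number of classes is high. By binary search, find a high $j$ for which $j-1$ is low.

*Step 2.* Perform a $j$-scan of $\mathcal T$ itself. Abort if it has no success or reaches $10\ell$ successes.

*Step 3.* Keep as incumbent the earliest stop found in $\mathcal T$ so far. Replace the pool by the nodes left waiting on the stacks of the successful searches. If it is empty, return the output of the incumbent. Otherwise, return to Step 1.

Suppose that the algorithm does not abort. Every node excluded by a cutoff follows all stops found in that scan. Hence the first stop of $\mathcal T$ always remains the incumbent or lies in the subtree of a pool node.

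Each new pool node has a longer prefix than the pool node from which it came. There are therefore at most $q+1$ rounds, and the final incumbent is the first stop. Each stack has at most $\omega q$ nodes, so the pool has at most $10\ell\omega q$ nodes. This proves the storage bound.

It remains to bound the probability of aborting. A small pool cannot cause an abort. For a larger pool, Chernoff bounds show that a trial with $\Lambda(j)<\ell$ is high with probability at most $e^{-\ell/3}$. A trial with $\Lambda(j)>4\ell$ is low with probability at most $e^{-\ell/2}$. If neither error occurs, the selected cutoff satisfies

$$\ell\le\Lambda(j)\le4\ell+1 .$$

The actual scan is independent of the trials given the pool, so it aborts with probability at most $e^{-\ell}+e^{-5\ell/3}$.

There are $O(q(b+\ell))$ scans in all. Taking $\ell$ to be a sufficiently large constant multiple of $\log(\omega qb/\delta)$, rounded up, makes the total failure probability at most $\delta$.

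Finally, each operation is a stop with conditional probability at least $\delta/N$, and each scan ends by its $10\ell$th stop. A scan therefore uses at most $10\ell N/\delta$ operations in expectation. ∎

## 5. Conclusions

Xu and Nelson proposed retaining the partition and guiding the sample allocation as two improvements over NP. Our results show that these features can depend on each other. With normal-probability allocation and a sufficiently small floor, ESB&B can use its partition to solve problems that are intractable for every algorithm with a given storage limit. With equal allocation on a deterministic problem, or with a single finite-precision index under any noise, most of the partition can be discarded at polynomial cost.

Theorem 1 is a worst-case result. Its problems are constructed for the purpose, and its sample sizes and floor are far from those used in practice. Lemma 3 shows that, on deterministic problems, a small floor is necessary if ESB&B is to return to many of the subregions it holds.

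We have not determined whether ESB&B with a constant floor $\epsilon<1$ always has an efficient small-storage substitute. The same question is open for equal allocation with noise. For binary variables, it also remains open whether the factor $\log M$ can be removed from the exponent in Theorem 1.
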